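# Sequentially Rate-Optimal Recommendation Sets for Noiseless Users with Linear Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation set that minimizes setwise max regret is also a myopically optimal choice query. We determine what can be achieved over a whole conversation. In each of $T$ rounds, a system displays at most $k$ products from a finite catalog, which may change adversarially, and a noiseless user selects her favorite among them. Her utility is linear in $d$ unknown parameters, with utility differences bounded by 1. For every $k\ge3$ we give a randomized policy whose expected total setwise regret is $O(d\log(kT)/\log k)$, whatever the size or shape of the catalogs. For $d\ge10$, $T\ge d^3$ and $k\le T$ we prove a matching lower bound on a fixed catalog, so the minimax rate in this range is $\Theta(d\log T/\log k)$. By contrast, myopically optimal sets can incur regret $\Omega(T(kT)^{-2/(d-1)})$. The main tool is a dimension-free dichotomy: under any log-concave weighting of users, a catalog either contains a choice set whose every answer carries $\Omega(\log k)$ bits, or is spanned by a short tree.

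**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** recommender systems, preference elicitation, choice queries, setwise regret

## 1. INTRODUCTION

A conversational recommender uses each display for two purposes. The products shown are an offer, which should include something the user likes. They are also a question, whose answer should improve later offers. Viappiani and Boutilier [16, 17] showed that over one step these purposes agree: a set that minimizes *setwise max regret* also minimizes the worst-case regret remaining after the user chooses from it.

This leaves open what happens over many steps. Should the system keep displaying optimal recommendation sets? If not, how often must it give up a good offer to ask a good question? And how much does a larger display help?

A choice among $k$ products carries at most $\log k$ units of information, and locating $d$ parameters to precision $1/T$ takes about $d\log T$. This suggests a total cost of $d\log T/\log k$. But the system can display only products that exist, and it observes only the winner. A catalog may have no set of $k$ products that divides the plausible users evenly, and yet contain a huge number of products that are each best for someone.

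In this paper we show that the suggested rate is nevertheless correct, for noiseless users with linear utilities and utility differences bounded by 1. For $k\ge3$, our randomized policy has expected total setwise regret $O(d\log(kT)/\log k)$ on arbitrary, changing finite catalogs. It devotes only $O(d\log(kT)/\log k)$ rounds to pure questions. In every other round, all but $O(k^{2/3})$ of its slots are given to an optimal recommendation set in the sense of [16]. For $d\ge10$, $T\ge d^3$ and $k\le T$, no policy has regret of smaller order, and no policy with regret below $\sqrt T/48$ uses pure questions an order less often. On a fixed catalog the same rate holds for $k=2$.

The policy rests on two facts. First, if a catalog has no informative choice set, then it is essentially one-dimensional: it is spanned by a tree whose length is bounded independently of $d$ and of the number of products. Second, such a tree can be explored with a few spare slots, so that expected regret always brings a proportional amount of information.

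## 2. BACKGROUND

We first define the sequential problem and then review the results closest to ours.

### 2.1 The Sequential Decision Problem

The user's parameter vector $w^*$ lies in a known convex body $W\subset\mathbf R^d$. The utility $u(x;w)$ of a product $x$ is a known affine function of $w$. This covers linear, additive and generalized additive models, and allows a known term such as price. We identify a product with its utility function and write $x(w)=u(x;w)$.

In round $t=1,\dots,T$, the system sees a finite nonempty catalog $\mathbf X_t$ satisfying

$$|x(w)-y(w)|\le1\qquad(x,y\in\mathbf X_t,\ w\in W).\tag{1}$$

It displays a nonempty set $\mathbf Z_t\subseteq\mathbf X_t$ of at most $k$ products. The user selects a member of $\mathbf Z_t$ that is best under $w^*$, breaking ties arbitrarily. Nothing else is observed. The catalog may depend on $w^*$ and on the past, but not on the system's current or future random draws.

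**Definition 1** *The* setwise regret *of $\mathbf Z$ in round $t$, and the* total setwise regret *of the conversation, are*

$$SR_t(\mathbf Z;w)=\max_{x\in\mathbf X_t}x(w)-\max_{z\in\mathbf Z}z(w),\qquad R_T=\sum_{t\le T}SR_t(\mathbf Z_t;w^*).$$

Let $W_t\subseteq W$ be the set of parameters consistent with the choices made before round $t$. Following [16], the *setwise max regret* of $\mathbf Z$ is $\max_{w\in W_t}SR_t(\mathbf Z;w)$. An *optimal recommendation set of size $j$* minimizes it among nonempty sets of at most $j$ products. We write $W[\mathbf Z\to z]$ for the set of $w\in W$ under which $z$ is a best member of $\mathbf Z$.

Logarithms are natural, and all implied constants are absolute.

### 2.2 Elicitation from Choices

Regret-based elicitation [3] was extended to recommendation sets in [16, 17], where the one-step equivalence is proved. Interactive regret minimization in databases [13, 18] counts the questions needed on a fixed catalog. Inference-dimension methods [11, 5] bound the number of pairwise comparisons needed to optimize over an arbitrary fixed set. These results do not charge for the quality of the displays. The Choice Perceptron [6] has a regret guarantee, under an informativeness condition on the displayed sets.

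### 2.3 Cumulative Regret

The closest work is that of Gollapudi et al. [7]. When the user reveals her favorite in the *entire* catalog, they obtain regret $O(d\log T)$. On Euclidean unit balls, the optimal regret with that feedback is now known to be $\Theta(\sqrt d)$ for $T\ge d$ [8, 15, 20].

Gollapudi et al. also study a *local* model, in which the user names any product at least as good as everything displayed. Their bounds there apply to our feedback, but they grow linearly with the catalog size $A$. One of them is $O(Ad\log T/(k-1))$. In their model, large catalogs can force regret exponential in $d$. Our results show that the dependence on $A$ disappears when the user selects *within* the display, while a factor $\log T$ remains necessary.

For pairs, setwise regret corresponds to the *weak regret* of dueling bandits [19]. Contextual versions with stochastic responses have lower bounds of order $\sqrt{dT}$ [1].

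## 3. INFORMATIVE SETS AND SHORT TREES

Our policy weights the possible users by a log-concave probability density $\pi$ on $W$. The weights are only an internal device, and the guarantees will hold for every $w^*$. In this section we fix $\pi$ and describe the catalogs in which every small choice set has a likely winner.

### 3.1 Distances Between Products

For an affine function $g$, let $\|g\|=(\mathbf E_\pi g^2)^{1/2}$. The distance between two products is $\|x-y\|$, and the length of a tree on products is the sum of its edge lengths. We use the following standard properties of log-concave distributions. See [12] for (a) and (c), and [4] for (b).

**Observation 1** *There is an absolute constant $\kappa\ge1$ such that, for every nonzero affine $g$ and every $s>0$:*

*(a) $\pi(|g|\ge s\|g\|)\le2e^{-s/\kappa}$ and $(\mathbf E g^8)^{1/8}\le\kappa\|g\|$;*

*(b) $\pi(|g|\le s\|g\|)\le\kappa s$;*

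*(c) $\pi(g\ge\mathbf Eg)\ge1/e$ and $\pi(g\le\mathbf Eg)\ge1/e$.*

In particular, distinct products tie with probability zero. For pairs, the dichotomy we want is easy.

**Observation 2** *Let $\mathbf S$ be a finite set of products with diameter $\Delta$. Either $\mathbf S$ contains a pair in which each member wins with probability at most $4/5$, or it has a spanning path of length at most $6\kappa\Delta$.*

**Proof** Sort $\mathbf S$ by mean utility. Suppose the difference $g$ of two consecutive products has $|\mathbf Eg|\le\|g\|/(6\kappa)$. By (b) and (c), each sign of $g$ has probability at least $1/e-1/6>1/5$. If there is no such difference, the sorted path has length at most $6\kappa$ times the range of the means, and this range is at most $\Delta$. ∎

We need a version in which every winning probability is polynomially small in $k$. Two extremes illustrate it. If the products have independent, identically distributed utilities, any $k$ of them win with probability $1/k$ each. If all users rank the products alike, no choice set is informative, but the sorted path is short. A general catalog can mix these behaviors over arbitrarily many scales and directions, and our bound must not depend on how many there are.

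### 3.2 Sequences of Likely Records

**Definition 2** *A sequence of distinct products $x_1,\dots,x_N$ is a* $(p,m)$-record sequence *if, for every $i$ and every set $F$ of at most $m$ predecessors of $x_i$,*

$$\pi(x_i\ge y\text{ for all }y\in F)\ge p.$$

A product in such a sequence may have no chance of beating all of its predecessors together. Even so, the sequence lies on a short tree.

**Lemma 1** *Let $0<p\le1$ and $m=\lceil(60\kappa^2p^{-5})^8\rceil$. Every $(p,m)$-record sequence with diameter $\Delta$ has a spanning tree of length $O(p^{-55})\Delta$.*

**Proof** Let $\bar w$ be the average of four independent samples from $\pi$. For a nonempty set $F$ of products, put

$$V(F)=\mathbf E\max_{y\in F}y(\bar w).$$

We scan the sequence while keeping a working set $F$, initially $\{x_1\}$. At step $i\ge2$, let $r_i$ be the distance from $x_i$ to a nearest member of $F$. Join $x_i$ to that member by a tree edge, and insert $x_i$ into $F$. If $F$ now has $m+1$ members, delete one whose probability of being the unique best member at $\bar w$ is at most $1/m$. Such a member exists because these events are disjoint.

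The scan produces a spanning tree of length $L=\sum_ir_i$. We bound $L$ by showing that insertions raise $V$ by more than deletions lower it.

*Insertions.* Consider $F$ just before $x_i$ is inserted. With probability at least $p^4$, all four samples rank $x_i$ at least as high as every member of $F$. Let $s=p/(\kappa(2m)^{1/4})$. For each $y\in F$ we have $\|x_i-y\|\ge r_i$. By Observation 1(b), the probability that $|x_i-y|\le sr_i$ at all four samples is therefore at most $(\kappa s)^4=p^4/(2m)$.

So with probability at least $p^4/2$, for every $y\in F$ the four values of $x_i-y$ are nonnegative and one of them exceeds $sr_i$. In that event, $x_i(\bar w)\ge\max_{y\in F}y(\bar w)+sr_i/4$. The insertions thus raise $V$ by a total of at least

$$\frac{p^4s}{8}L\ \ge\ \frac{p^5}{10\kappa m^{1/4}}L.\tag{2}$$

*Two potentials.* To account for deletions, arrange $F$ as a closed polygon with $|F|$ sides, starting from a loop of length zero. Each $x_i$ is inserted immediately after the member to which it was joined. Deleting a member joins its two neighbors. If the current side lengths are $\ell_1,\ell_2,\dots$, let

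$$P=\sum_j\ell_j,\qquad Q=\sum_{j<j'}\min(\ell_j,\ell_{j'}).$$

Both are nonnegative and start at zero. An insertion creates one side of length $r_i$ and lengthens another by at most $r_i$. It raises $P$ by at most $2r_i$ and $Q$ by at most $2mr_i$.

Suppose $y$ is deleted, with neighbors $a$ and $b$. Write

$$\alpha=\|y-a\|,\quad\beta=\|y-b\|,\quad\mu=\min(\alpha,\beta),\quad\varepsilon=\alpha+\beta-\|a-b\|.$$

The deletion lowers $P$ by $\varepsilon$. It lowers $Q$ by at least $\mu$, since $\min(\|a-b\|,\ell)\le\min(\alpha,\ell)+\min(\beta,\ell)$ for every other side length $\ell$. Summing over all deletions,

$$\sum\varepsilon\le2L,\qquad\sum\mu\le2mL.\tag{3}$$

*Deletions.* For the deletion just described, let $h=(\beta a+\alpha b)/(\alpha+\beta)$. The norm comes from an inner product, so

$$\|y-h\|^2=\alpha\beta\left(1-\frac{\|a-b\|^2}{(\alpha+\beta)^2}\right)\le\frac{2\alpha\beta\varepsilon}{\alpha+\beta}\le2\mu\varepsilon.$$

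Both $a$ and $b$ remain in $F$, and $h\le\max(a,b)$ pointwise. Hence deleting $y$ lowers the maximum at $\bar w$ by at most $|(y-h)(\bar w)|$, and only on an event of probability at most $1/m$. By Jensen's inequality, the eighth moment of $y-h$ at $\bar w$ is no larger than under $\pi$. Hölder's inequality and Observation 1(a) then bound the loss in $V$ by $\kappa m^{-7/8}\|y-h\|$. By Cauchy–Schwarz and (3), the total loss is at most

$$\kappa m^{-7/8}\sum\sqrt{2\mu\varepsilon}\ \le\ \kappa m^{-7/8}\sqrt{8m}\,L\ \le\ 3\kappa m^{-3/8}L.\tag{4}$$

*Conclusion.* By the choice of $m$, the bound (4) is at most half of the right side of (2). On the other hand, the final working set satisfies

$$V(F)-V(\{x_1\})\le\sum_{y\in F}\mathbf E|(y-x_1)(\bar w)|\le m\Delta.$$

Thus $L\le20\kappa m^{5/4}p^{-5}\Delta=O(p^{-55})\Delta$. ∎

Charging squared distance from a chord to excess length is an idea from Jones's traveling salesman theorem [10]. Here it saves a factor $\sqrt m$ in (4), while averaging four users limits the factor lost in (2) to $m^{1/4}$.

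### 3.3 The Dichotomy

To obtain record sequences we use a result from committee selection. It is the special case, for rankings, of the 32-approximate stability theorem of Jiang, Munagala and Wang.

**Stable Committee Theorem [9]** *For every distribution over strict rankings of a finite nonempty set, and every $0<\eta<1$, there is a nonempty subset $\mathbf Z$ of size at most $\lceil32/\eta\rceil$ such that each element is ranked above all of $\mathbf Z$ with probability at most $\eta$.*

The result is stated in [9] for finitely many voters. The form above follows by rational approximation.

**Theorem 1** *There is an absolute constant $c\in(0,1]$ with the following property. For every dimension, every log-concave density $\pi$, every $k\ge2$, and every finite nonempty set $\mathbf S$ of products with diameter $\Delta$, at least one of the following holds:*

*(a) Some nonempty $\mathbf Z\subseteq\mathbf S$ with $|\mathbf Z|\le k$ has $\pi(W[\mathbf Z\to z])\le k^{-c}$ for all $z\in\mathbf Z$.*

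*(b) $\mathbf S$ has a spanning tree of length at most $\sqrt k\,\Delta/c$.*

**Proof** Set $p=k^{-1/120}$ and take $m=O(k^{1/3})$ as in Lemma 1. Choose an absolute $k_0$ such that $\lceil32m/p\rceil\le k$ and $2p\le k^{-1/240}$ for all $k\ge k_0$. For $k<k_0$, Observation 2 gives the result once $c$ is small enough. We also require $c\le1/240$.

Let $k\ge k_0$ and suppose (a) fails. Then every nonempty subset of $\mathbf S$ with at most $k$ products has a member that wins with probability at least $2p$.

Take any nonempty $\mathbf S'\subseteq\mathbf S$. Apply the Stable Committee Theorem, with $\eta=p/m$, to the rankings of $\mathbf S'$ induced by $\pi$. The resulting set $\mathbf Z$ has at most $k$ members, so some $x\in\mathbf Z$ has $\pi(W[\mathbf Z\to x])\ge2p$. Within this region, a product that beats $x$ beats all of $\mathbf Z$. Therefore, for every $F\subseteq\mathbf S'$ with $|F|\le m$,

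$$\pi(x\ge y\text{ for all }y\in F)\ge2p-m\eta=p.$$

Starting with $\mathbf S'=\mathbf S$, place this $x$ last, remove it, and repeat. This orders $\mathbf S$ as a $(p,m)$-record sequence. Lemma 1 gives a tree of length $O(k^{55/120})\Delta$, which proves (b) for small enough $c$. ∎

## 4. RATE-OPTIMAL RECOMMENDATION SETS

In case (a) of Theorem 1, the system can ask a question that costs at most 1 and yields $\Omega(\log k)$ information. In case (b), it can recommend and explore in the same display.

### 4.1 Probing a Tree

Consider a tree on $\mathbf S$ with root $x_0$ and length $L>0$. Write $z^-$ for the parent of $z\ne x_0$, and let $\mathbf Y$ be any further set of products. To *probe* the tree, draw $n\ge1$ edges independently, each with probability proportional to its length. Display the set $\mathbf Z$ consisting of $\mathbf Y$, $x_0$, and both ends of every drawn edge.

**Definition 3** *The user's selection $z$ is a* hit *if $z\in\mathbf S\setminus\{x_0\}$ and the edge $z^-z$ was drawn. The* slope *of the round is*

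$$D=\frac{(z-z^-)(w^*)}{\|z-z^-\|}$$

*on a hit, and $D=0$ otherwise.*

The system observes whether a hit occurred, but not its slope. On a hit the parent is displayed, so $D\ge0$.

**Lemma 2** *For every $w^*$ and every way of breaking ties,*

$$\mathbf ED\ \ge\ \frac nL\,\mathbf E\Big(\max_{x\in\mathbf S}x(w^*)-\max_{z\in\mathbf Z}z(w^*)\Big)_+.$$

**Proof** Evaluate all utilities at $w^*$. Let $v_0$ be the best utility in $\mathbf Y\cup\{x_0\}$ and $v_1$ the best in $\mathbf S$. We may assume $v_0<v_1$. Fix a path from the root to a best product of $\mathbf S$.

For $v\in[v_0,v_1)$, let $e_v$ be the first edge of this path whose child has utility above $v$, and let $\ell_v$ be its length. The parent of $e_v$ has utility at most $v$. Let $q_v$ be the probability that both ends of a random edge have utility at most $v$. The expectation on the right side of the lemma equals $\int_{v_0}^{v_1}q_v^n\,dv$.

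Let $E_v$ be the event that one draw is $e_v$ and the other $n-1$ draws have no end with utility above $v$. Its probability is $n(\ell_v/L)q_v^{n-1}$. On $E_v$, the child of $e_v$ is the only displayed product with utility above $v$, so the user selects it and it is a hit.

Now fix an outcome with selection $z$. Every $v$ for which $E_v$ occurs has $e_v=z^-z$ and lies in $[z^-(w^*),z(w^*))$. Hence $D\ge\int_{v_0}^{v_1}\mathbf 1[E_v]\,\ell_v^{-1}dv$, and

$$\mathbf ED\ \ge\ \frac nL\int_{v_0}^{v_1}q_v^{n-1}dv,\tag{5}$$

with the convention $0^0=1$. Since $q_v\le1$, the lemma follows. ∎

### 4.2 The Policy

Fix $k\ge3$ and $T$, and set

$$n=\Big\lceil\frac{k^{2/3}}3\Big\rceil,\quad k'=k-2n-1,\quad\delta=\frac1{kT},\quad\gamma=\frac{c\,\delta}{20\kappa k^2},\quad\lambda=\frac1{30\kappa}.$$

Note that $k'\ge0$. Let $\pi_1$ be uniform on $W$. In round $t$, the policy *ask-or-probe (AOP)* measures distances under $\pi_t$ and takes a maximal set $\mathbf S_t\subseteq\mathbf X_t$ with pairwise distances at least $\delta$. By (1), its diameter is at most 1. There are two kinds of round, and in both $z$ denotes the user's selection.

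- **Query round.** If $\mathbf S_t$ contains a set $\mathbf Z$ as in Theorem 1(a), display it and put
$$\varphi_t=\mathbf 1[z-y\ge-2\gamma\text{ for all }y\in\mathbf Z].$$

- **Recommendation round.** Otherwise, take a spanning tree of $\mathbf S_t$ of length at most $\sqrt k/c$, rooted at a member $x_0$ with highest mean utility. Let $\mathbf Y$ be an optimal recommendation set of size $k'$, or the empty set if $k'=0$. Probe the tree with $n$ draws, omitting the draws if it has no edges. On a hit, put
$$\varphi_t=\mathbf 1[z-x_0\ge-2\gamma]\,\exp\left(\lambda\,\frac{z-z^-+2\gamma}{\|z-z^-\|}\right).$$
If there is no hit, put $\varphi_t=1$.

Finally, let $\pi_{t+1}$ be proportional to $\pi_t\varphi_t$. Each $\varphi_t$ is log-concave, so each $\pi_t$ is too. At most $k$ products are displayed.

The exponential factor is what lets the system profit from a slope it cannot observe: the steeper the slope at $w^*$, the more weight moves there. Log-concave density updates were used for contextual search in [14]. Our analysis tracks the weight of a small copy of $W$, as in the analysis of universal portfolios [2].

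### 4.3 The Regret Bound

**Theorem 2** *Let $d,T\ge1$ and $k\ge3$. For every noiseless user $w^*\in W$ and every adaptive sequence of finite catalogs satisfying (1):*

*(a) AOP has at most $O(d\log(kT)/\log k)$ query rounds in every run.*

*(b) Its recommendation rounds have expected total setwise regret $O(k^{-1/6}d\log(kT))$.*

*Consequently, $\mathbf ER_T=O(d\log(kT)/\log k)$.*

**Proof** Let $B=(1-\gamma)w^*+\gamma W$ and $M=d\log(1/\gamma)=O(d\log(kT))$. Then $B\subseteq W$ and $\pi_1(B)=e^{-M}$. By (1), every difference $g$ of two products in the same catalog satisfies

$$|g(w)-g(w^*)|\le2\gamma\qquad(w\in B).\tag{6}$$

Put $G_t=\frac c2\log k$ in a query round, and $G_t=\lambda D_t$ in a recommendation round with slope $D_t$. We claim that

$$\pi_{t+1}(B)\ge e^{G_t}\pi_t(B).\tag{7}$$

In a query round, $\varphi_t=1$ on $B$ by (6). The displayed products are $\delta$-separated, so Observation 1(b) gives

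$$\mathbf E_{\pi_t}\varphi_t\le k^{-c}+\frac{2\kappa k\gamma}\delta=k^{-c}+\frac c{10k}\le k^{-c/2}.$$

The last step uses $k^{-c}(k^{c/2}-1)\ge c/(2k)$. This proves (7) for query rounds.

In a recommendation round without a hit, (7) is trivial. On a hit, the user weakly prefers $z$ to $x_0$, so (6) gives $\varphi_t\ge e^{\lambda D_t}$ on $B$. It remains to show $\mathbf E_{\pi_t}\varphi_t\le1$. The function $z-x_0$ has nonpositive mean and norm at least $\delta$. By Observation 1(b) and (c),

$$\pi_t(z-x_0\ge-2\gamma)\le1-\frac1e+\frac{2\kappa\gamma}\delta\le\frac34.$$

For $g=z-z^-$ we have $2\gamma\le\delta\le\|g\|$. Integrating the tail bound in Observation 1(a) gives

$$\mathbf E_{\pi_t}\exp\left(2\lambda\frac{g+2\gamma}{\|g\|}\right)\le e^{2\lambda}\left(1+\frac{4\lambda\kappa}{1-2\lambda\kappa}\right)\le\frac87e^{1/15}<\frac43.$$

Cauchy–Schwarz now yields $\mathbf E_{\pi_t}\varphi_t\le1$, which proves (7). Since every $\varphi_t$ is positive on $B$, all the updates are well defined.

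Each $G_t$ is nonnegative and $\pi_{T+1}(B)\le1$. Hence in every run

$$\sum_tG_t\le M,\qquad\pi_t(B)\ge e^{-M}\ \text{ for all }t.\tag{8}$$

The first inequality proves (a).

For (b), we first bound the loss from replacing $\mathbf X_t$ by $\mathbf S_t$. Let $y$ be the user's best product in $\mathbf X_t$. By maximality, some $x\in\mathbf S_t$ has $\|y-x\|<\delta$. Suppose $(y-x)(w^*)=2\gamma+s\delta$ with $s>0$. By (6), $y-x\ge s\delta$ on $B$. Then (8) and Observation 1(a) give $e^{-M}\le2e^{-s/\kappa}$, so $s\le\kappa(M+1)$. The loss over all rounds is thus at most

$$T\big(2\gamma+\kappa(M+1)\delta\big)=O(M/k).$$

Now condition on the history and on $\mathbf X_t$ in a recommendation round. By Lemma 2, the expected regret relative to $\mathbf S_t$ is at most $\sqrt k/(c\lambda n)$ times the expectation of $G_t$. By (8), these terms sum in expectation to at most $\sqrt k\,M/(c\lambda n)=O(k^{-1/6}M)$. This proves (b).

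Each query round costs at most 1, and $k^{-1/6}=O(1/\log k)$, so the bound on $\mathbf ER_T$ follows. ∎

The horizon need not be known. Restart AOP on successive blocks of length $k^{2^j}$, for $j=0,1,\dots$. Block $j$ has expected regret $O(d2^j)$, so $\mathbf ER_T=O(d\log(kT)/\log k)$ for all $T$ simultaneously.

**Observation 3** *On a fixed catalog, displays of two products suffice for $\mathbf ER_T=O(d\log(2T))$.*

**Proof** Run AOP with $k=3$, so that $n=1$ and $\mathbf Y=\emptyset$. Find a best member of each display by at most two pairwise comparisons, keeping the winner of the first. In recommendation rounds, begin with $x_0$. Each such comparison then has setwise regret at most that of $\{x_0\}$. For $n=1$, inequality (5) bounds the regret of $\{x_0\}$ relative to $\mathbf S_t$ by $L\,\mathbf ED$. The bounds in the proof of Theorem 2 therefore grow by at most a factor of two. ∎

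## 5. LOWER BOUNDS

Query rounds cannot be avoided, because displaying a product that is very likely best hides the user's preferences among the others. We show this with a fixed catalog that is known to the system.

### 5.1 A Catalog with a Masking Product

Let $d\ge2$ and $0<\rho\le1$. Let $C$ be a maximal subset of the Euclidean unit ball of $\mathbf R^{d-1}$ with pairwise distances at least $\rho$. Comparing volumes gives $|C|\ge\rho^{-(d-1)}$. Take

$$W=\{(\theta,a)\in\mathbf R^{d-1}\times\mathbf R:\ |\theta|\le1,\ -\tfrac12\le a\le3\}.$$

The catalog consists of a product $o$ and one product for each $y\in C$, with

$$u(o;\theta,a)=\frac a6,\qquad u(y;\theta,a)=\frac{2\theta\cdot y-|y|^2}6=\frac{|\theta|^2-|\theta-y|^2}6.$$

These utilities are affine and satisfy (1). For each $\theta\in C$ we consider two users, who break ties by the same fixed order.

- User $A_\theta=(\theta,3)$ prefers $o$ to every other product by at least $1/3$.
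- User $B_\theta=(\theta,|\theta|^2-\rho^2/2)$ ranks product $\theta$ first and $o$ strictly second. She loses at least $\rho^2/12$ whenever $\theta$ is not displayed.

The two users respond identically to every display that omits product $\theta$.

**Observation 4** *In a conversation with $A_\theta$, every optimal recommendation set, of any size, contains $o$.*

Indeed, $A_\theta$ remains in $W_t$, so a set without $o$ has setwise max regret at least $1/3$. The setwise max regret of $\{o\}$ is at most $1/4$.

**Lemma 3** *Let $b\ge1$ be an integer with $|C|\ge2k^bT$, and let $\theta$ be uniform on $C$. For every randomized policy,*

$$\Pr(o\text{ is withheld from }A_\theta\text{ in at least }b\text{ rounds})+\Pr(\theta\text{ is never shown to }B_\theta)\ge\tfrac12.$$

**Proof** Fix the policy's random choices. The conversations with the users $A_\theta$ form a tree. It branches only in rounds that omit $o$, and then into at most $k$ branches. So at most $k^{b-1}$ complete conversations omit $o$ fewer than $b$ times. Together they display at most $k^bT\le|C|/2$ products.

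For any $\theta$ outside these products, either $o$ is withheld from $A_\theta$ at least $b$ times, or $\theta$ is never shown to $A_\theta$. In the latter case, $B_\theta$ has the same conversation. Averaging over the random choices completes the proof. ∎

### 5.2 Myopic and General Policies

**Theorem 3** *For all $d\ge2$ and $k,T\ge1$ there are a body $W$ and a fixed catalog with the following property. Any policy whose display always contains an optimal recommendation set has, for some user,*

$$\mathbf ER_T\ge\frac{T}{24\,(2kT)^{2/(d-1)}}.$$

**Proof** Take $\rho=(2kT)^{-1/(d-1)}$ and $b=1$. By Observation 4, the first probability in Lemma 3 is zero. Some $B_\theta$ therefore has expected regret at least $\rho^2T/24$. ∎

This applies to the exact setwise minimax regret strategy of [16], however it breaks ties. For fixed $k$ and large $d$, its worst-case total regret is nearly linear in $T$.

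**Theorem 4** *Let $d\ge10$, $T\ge d^3$ and $2\le k\le T$. There are a body $W$ and a fixed catalog on which every randomized policy satisfies at least one of the following:*

*(a) For some user, $\mathbf ER_T\ge\sqrt T/48$.*

*(b) For some user, in expectation at least $d\log T/(80\log k)$ displays contain no optimal recommendation set and have setwise regret at least $1/3$.*

*In either case, $\mathbf ER_T=\Omega(d\log T/\log k)$ for some user.*

**Proof** Take $\rho=T^{-1/4}$ and

$$b=\left\lfloor\frac{(d-6)\log T}{4\log k}\right\rfloor.$$

The quantity inside the floor is at least 1, and $d-6\ge2d/5$. So $b\ge1$ and $b\ge d\log T/(20\log k)$. Also,

$$2k^bT\le2T^{(d-2)/4}\le T^{(d-1)/4}\le|C|.$$

One of the two probabilities in Lemma 3 is thus at least $1/4$. If it is the second, some $B_\theta$ has expected regret at least $\rho^2T/48$, which is (a). If it is the first, $o$ is withheld from some $A_\theta$ at least $b/4$ times in expectation, and Observation 4 gives (b). The last assertion follows because $\sqrt T\ge dT^{1/6}\ge(d\log T)/6$. ∎

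Theorems 2 and 4, with Observation 3, determine the rate.

**Corollary 1** *In the model of Section 2.1, let $d\ge10$, $T\ge d^3$ and $3\le k\le T$. The minimax expected total setwise regret, in the worst case over $W$, users and catalogs, is*

$$\Theta\!\left(\frac{d\log T}{\log k}\right).$$

*The rate is the same for fixed and for adaptively changing catalogs. For fixed catalogs it also holds when $k=2$.*

## 6. CONCLUSIONS

Good recommendations and good questions coincide over one step, but not over a conversation. For noiseless users with linear utilities, we have measured the difference up to constant factors in the range of Corollary 1. On the order of $d\log T/\log k$ displays must serve as pure questions, and the remaining ones can be optimal recommendation sets with a few probes added. In the worst case, a changing catalog costs no more than a fixed one, and a larger display reduces total regret only by a factor of order $\log k$.

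The results have limits. The constant in Theorem 1 is small, so the gain from larger displays is asymptotic. We have not analyzed the running time of AOP or tested it empirically. The upper bound does not cover noisy users, or pairs on changing catalogs, and we do not claim tightness outside the stated range. Since Theorem 1 concerns only log-concave distributions and affine functions, it may also be useful in Bayesian elicitation and in the design of choice experiments.

## 7. REFERENCES

[1] V. Bengs, A. Saha, and E. Hüllermeier. Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*, 2022.

[2] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Mach. Learn.*, 35:193–205, 1999.

[3] C. Boutilier, R. Patrascu, P. Poupart, and D. Schuurmans. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artif. Intell.*, 170(8–9):686–713, 2006.

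[4] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

[5] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

[6] P. Dragone, S. Teso, and A. Passerini. Constructive preference elicitation over hybrid combinatorial spaces. *AAAI*, 2018.

[7] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.

[8] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

[9] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. *STOC*, 2020.

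[10] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102:1–15, 1990.

[11] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 30(3):307–358, 2007.

[13] D. Nanongkai, A. Lall, A. Das Sarma, and K. Makino. Interactive regret minimization. *SIGMOD*, pp. 109–120, 2012.

[14] R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.

[15] S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

[16] P. Viappiani and C. Boutilier. Regret-based optimal recommendation sets in conversational recommender systems. *RecSys*, 2009.

[17] P. Viappiani and C. Boutilier. On the equivalence of optimal recommendation sets and myopically optimal query sets. *Artif. Intell.*, 286:103328, 2020.

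[18] M. Xie, R. C.-W. Wong, and A. Lall. Strongly truthful interactive regret minimization. *SIGMOD*, 2019.

[19] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The $K$-armed dueling bandits problem. *J. Comput. Syst. Sci.*, 78(5):1538–1556, 2012.

[20] Z. Zhou. Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.
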